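# From Shared Geometry to Routing Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a client's data mix several tasks with a common feature second moment, its least-squares adapter is a weighted average of the task experts. Improving on this average requires a router that tells the tasks apart. The first condition makes tasks alike, while the second needs them to differ. We ask how many tasks can satisfy both. For log-concave features in $\mathbb R^r$ with a common second moment, the largest number of tasks that can be routed without error is exactly $r+1$. Suppose next that the second moments agree within a factor $\kappa$ and that each task must be routed with accuracy $a$. Under a mild non-degeneracy condition, the capacity of a linear router is then $\exp\Theta(k\log(e+r/k))$ whenever $k:=\kappa\log^2(e/a)\le r$. We also show that a linear router reduces task cross-entropy by at most $32s\log(e+r/s)$, where $s$ is the Fisher separation of the tasks. This order is optimal for every $s\le r$. The upper bounds hold for routers of any norm and extend to routing trees of any depth.

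## 1 Introduction

Personalized fine-tuning often has to serve clients whose data come from several tasks. Salehi, Mahdavi, Mahyari and Amini (2026) analyze this setting in two stages. They first show that, when all tasks have the same feature second moment, each client optimum is a barycenter of the task experts. This geometry supports expert recovery. They then show that a router which sends each input to its own expert removes the *mixing gap*, the excess risk of the best single adapter.

The two stages place opposite demands on the features. Barycentric geometry requires every linear function of the features to have the same mean square on every task. A linear router must distinguish the tasks by comparing such functions. This raises a question: **how many tasks can share a feature geometry and still be routed?**

The question needs a condition on the shape of the distributions, since a small mass of distant outliers can equalize second moments. We assume log-concave features. This class includes Gaussian, exponential and logistic laws, and uniform laws on convex bodies. Our main contributions are the following.

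- **Exact specialization.** Under shared geometry, no router of any form serves more than $r+1$ tasks without error, and a linear router attains this number (Theorem 1).
- **Routing capacity.** We determine the logarithm of the number of routable tasks up to universal constants, jointly in the dimension, the second-moment dispersion and the accuracy (Theorem 2). At fixed dispersion and accuracy the capacity is polynomial in $r$. Far beyond it, linear routing leaves almost the whole mixing gap of equidistant experts (Corollary 1).
- **Routing information.** We give a bound of optimal order on the cross-entropy gain of a router (Theorem 3). When the features include an intercept, nearly barycentric client optima force this gain to be small for any number of tasks (Corollary 2).

**Closest work.** The routing guarantee of Salehi et al. (2026) assumes an accurate router and does not determine when one exists. Belrose et al. (2023) show that linear classifiers gain nothing in cross-entropy when the class means coincide. For linear routers this is the endpoint $s=0$ of Theorem 3, which gives the worst-case order at every $0<s\le r$ for log-concave classes. Our main tool is a variant of recent Gaussian comparison theorems in convex geometry (Bizeul and Klartag, 2025; Paouris and Pathak, 2026; arXiv:2612.43060). It relies on the third-moment bound of Letwin (2026). Appendix A gives a fuller comparison.

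## 2 Problem Formulation

Consider $M$ task distributions $\mathcal P_m$ and a frozen feature map $\phi$ with values in $\mathbb R^r$. Under task $m$,
$$y=f_0(x)+\theta_m^*\phi(x)+\zeta_m,\qquad \mathbb E[\zeta_m\mid x]=0 .$$
Let $Z_m:=\phi(x)$ for $x\sim\mathcal P_m$. Write $\mu_m$ for its mean, $\Sigma_m$ for its covariance and $\Phi_m=\Sigma_m+\mu_m\mu_m^\top$ for its second moment. A client has mixture weights $\alpha_m>0$.

A router is a measurable map $p:\mathbb R^r\to\Delta^{M-1}$. Routing over the true experts exceeds the oracle squared-loss risk by
$$\mathcal E(p)=\sum_m\alpha_m\,\mathbb E\Big\|\Big(\sum_jp_j(Z_m)\theta_j^*-\theta_m^*\Big)Z_m\Big\|^2 .$$
When all $\Phi_m$ coincide, the best static adapter is $\sum_m\alpha_m\theta_m^*$. The mixing gap $\mathcal G$ is then the value of $\mathcal E$ at the constant router $p\equiv\alpha$.

A router has *accuracy* $a\in(0,1]$ if $\mathbb E\,p_m(Z_m)\ge a$ for every $m$. This is the specialization criterion of Salehi et al., with $a=1-\beta$.

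**Assumption 1 (Log-Concave Features).** Each $Z_m$ has a log-concave density on $\mathbb R^r$.

**Assumption 2 (Approximately Shared Geometry).** For some $\Phi_0\succ0$, $\kappa\ge1$ and $\delta\in(0,1]$, every task satisfies *(i)* $\Phi_0\preceq\Phi_m\preceq\kappa\Phi_0$ and *(ii)* $\Sigma_m\succeq\delta\Phi_m$.

Exactly shared geometry is the case $\kappa=1$. Part (ii) says that no linear feature is almost constant on a task. It enters our bounds only through $\log(1/\delta)$.

**Definition 1 (Log-Concave Router).** A router is *log-concave* if each $p_m$ is a log-concave function. It is *hard* if it takes values in $\{0,1\}^M$.

The *linear routers* are $\operatorname{softmax}(Wz+b)$ and the corresponding argmax rule, with ties broken by index. Both are log-concave. So is any tree of linear routers with one leaf per expert (Jordan and Jacobs, 1994), because products preserve log-concavity.

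Throughout, $C,c>0$ are universal constants, logarithms are natural, and
$$\psi_r(s):=s\log(e+r/s),\qquad \psi_r(0):=0 .$$
This function is increasing, and $\psi_r(ts)\le t\psi_r(s)$ for $t\ge1$.

## 3 A General Framework for Routing under Shared Geometry

We first treat error-free routing, then allow errors and unequal second moments, and finally turn to cross-entropy. All proofs are in Appendix B.

### 3.1 Exact Specialization

**Theorem 1 (Capacity for Exact Specialization).** Under Assumption 1, suppose all $\Phi_m$ are equal. If some router has accuracy $1$, then
$$M\le r+1 .$$
For every $r$, equality is attained by a hard linear router, on tasks satisfying Assumption 2 with $\kappa=1$ and $\delta=1/(r+1)$.

Exact barycentric geometry and oracle risk are therefore compatible, but only for linearly many tasks. The extremal tasks are exponential laws on the cones over the facets of a simplex. For Gaussian tasks, the same argument gives an error floor in every dimension.

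**Proposition 1 (Error Floor for Gaussian Tasks).** Let $M\ge3$ non-degenerate Gaussian tasks have equal $\Phi_m$. Every hard log-concave router has accuracy at most $\Pr\{N(0,1)\le\sqrt{M/(M-2)}\}$.

With six tasks, some task is misrouted on at least $11\%$ of its inputs.

### 3.2 Approximate Specialization

**Theorem 2 (Routing Capacity).** Let $\kappa\ge1$, $a\in(0,1]$ and $k:=\kappa\log^2(e/a)$.

*(i)* Under Assumptions 1 and 2, if a log-concave router has accuracy $a$, then
$$\log M\le C\,\psi_r(k)+\tfrac12\log(1/\delta).$$

*(ii)* If $k\le r$, there are tasks satisfying both assumptions with $\delta=1/(r+4)$, and a hard linear router of accuracy $a$, such that
$$\log M\ge\psi_r(k)/270 .$$

At $\delta=1/(r+4)$ the last term of (i) is absorbed by the first, so the bounds match. For $k\le\sqrt r$ the capacity is
$$r^{\,\Theta(\kappa\log^2(e/a))}.$$
The term $\frac12\log(1/\delta)$ is also needed. Uniform laws on $M$ equal subintervals of $[1,2]$ are routed without error, with $r=1$, $\kappa=4$ and $\delta=1/(48M^2)$.

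Theorem 2 constrains every log-concave router, including one trained on the prediction loss. It therefore gives a lower bound on risk.

**Corollary 1 (Persistence of the Mixing Gap).** Let Assumptions 1 and 2 hold with $\kappa=1$ and $\delta\ge1/(r+4)$. Let $\alpha$ be uniform, and let the experts be equidistant in the sense that $\theta_m^{*\top}\theta_j^*=\mathbf 1\{m=j\}\,\Gamma$ for some $\Gamma\succeq0$. Every log-concave router satisfies
$$\mathcal E(p)\ge\Big(1-C\exp\Big[-c\sqrt{\log M/\log(er)}\Big]\Big)\,\mathcal G .$$

### 3.3 Routing Information

Define the reduction in task cross-entropy relative to the constant router by
$$\mathcal I(p):=\sum_m\alpha_m\,\mathbb E\log\frac{p_m(Z_m)}{\alpha_m}.$$
An error-free router attains the entropy $H(\alpha)$. Fix any $\Sigma_0\succ0$ with $\Sigma_0\preceq\Sigma_m$ for all $m$, and define the *Fisher separation*
$$s:=\sum_m\alpha_m(\mu_m-\bar\mu)^\top\Sigma_0^{-1}(\mu_m-\bar\mu),\qquad\bar\mu:=\sum_m\alpha_m\mu_m .$$

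**Theorem 3 (Routing Information and Fisher Separation).** Under Assumption 1, every log-concave router satisfies
$$\mathcal I(p)\le32\,s\log(e+r/s).$$
For every $r$ and $s\in(0,r]$, some instance with Fisher separation $s$ and $\Sigma_m=\Sigma_0=I$ admits a hard linear router with $\mathcal I(p)\ge\frac14s\log(e+r/s)$.

The bound does not involve the number of tasks or the size of the router weights. It also links routing directly to the failure of barycentric geometry.

**Corollary 2 (Barycentric Accuracy Limits Routing).** Suppose the experts act on features $(1,z)$ with an intercept, where $z\in\mathbb R^r$ satisfies Assumption 1. Let $\theta^*_{mj}$ be the optimum of a client split equally between tasks $m$ and $j$, and let $\|\theta\|_{mj}^2$ be the mean of $\|\theta(1,z)\|^2$ on that client. Suppose that, for some $\eta\le1/2$, all pairs $m,j$ and all choices of experts,
$$\Big\|\theta_{mj}^*-\frac{\theta_m^*+\theta_j^*}2\Big\|_{mj}\le\eta\,\Big\|\frac{\theta_m^*-\theta_j^*}2\Big\|_{mj}.$$
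Then every log-concave router of $z$ has $\mathcal I(p)\le C\psi_r(\eta^2)$, for every mixture $\alpha$.

### 3.4 The Role of the Hypotheses

**Proposition 2 (Other Features and Other Routers).**

*(i)* For Gaussian tasks, Theorem 3 improves to $\mathcal I(p)\le s/2$.

*(ii)* Without Assumption 1, for every $\kappa>1$ there are $2^r$ tasks satisfying Assumption 2 with $\delta=1/3$ that a linear router serves without error.

*(iii)* There are $\lfloor e^{r/50}\rfloor$ log-concave tasks with mean $0$ and covariance $I$ on which an unrestricted router has accuracy $1-e^{-r/100}$.

The logarithm in Theorem 3 is thus a non-Gaussian effect. Dropping log-concavity from either the features or the router raises the capacity from polynomial to at least exponential.

## 4 The LoRA Instantiation

In FedSEE, the method of Salehi et al., the experts act on a low-rank projection $Ax$ of a hidden state $x$. A router that reads $Ax$ is subject to our bounds with $r$ equal to the LoRA rank. Their experiments use rank four and six tasks, whereas Theorem 1 allows at most five.

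The deployed router reads $x$ itself. If the hidden states satisfy our assumptions, the bounds apply with $r$ equal to the hidden dimension. If only $Ax$ has shared geometry, the router can use task differences in the directions that $A$ discards. Our results therefore give a reason to let the router see more than the experts do.

Activating several experts per input raises the capacity bound only in proportion to their number.

**Proposition 3 (Top-$K$ Routing).** Under Assumptions 1 and 2, suppose that for every task the correct expert has one of the $K$ largest affine logits with probability at least $a$, with ties broken by index. Then, with $k=\kappa\log^2(e/a)$,
$$\log(M/K)\le C\psi_r(k)+\tfrac12\log(1/\delta).$$

## 5 Conclusion and Future Work

We determined how many log-concave tasks can share a feature geometry and still be routed. The answer is $r+1$ for exact specialization. For approximate specialization by linear routers it is a polynomial in $r$, whose degree has the order of the dispersion at fixed accuracy.

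Two questions remain open. First, our constants do not decide whether the capacity stays linear in $r$ when $\kappa$ and $a$ are fixed and close to one. Second, the results concern populations and idealized features. Measuring how close trained representations come to these limits would show when the obstruction matters in practice.

## Appendix A. Related Work

**Linear guardedness and capacity.** The supremum of $\mathcal I$ over a router class is the usable information of Xu et al. (2020). Ravfogel et al. (2022) study the consequences of its being small for linear classifiers, and Belrose et al. (2023) characterize when it vanishes. Garg et al. (2026) count the sparse features that a linear representation can store. We instead count distributions with constrained moments, and we know of no earlier capacity bound of this kind.

**Gaussian comparison.** Eldan and Lehec (2014) used the stochastic localization of Eldan (2013) to compare log-concave and Gaussian vectors. Bizeul and Klartag (2025) proved the direction we need, for gauges. Paouris and Pathak (2026) obtained a trade-off between the Gaussian scale and an additive error for conditioned Gaussians, by counting small covariance eigenvalues. The preprint arXiv:2612.43060 treats general convex functions through approximation in convex order. Lemma 1 below follows these ideas, and we do not claim the comparison principle as new. We prove a form with explicit constants and no Lipschitz condition, because router weights are unbounded.

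**Converse arguments.** Testing all routing regions against one reference distribution is a standard device in channel coding (Polyanskiy et al., 2010). Proposition 3 uses the sampling argument of Clarkson and Shor (1989).

## Appendix B. Theoretical Results and Proofs

**Notation.** $G$ is a standard Gaussian vector in $\mathbb R^r$. The variables $\xi,\xi_0,\xi_1,\dots$ are independent exponentials with mean one.

Marginals and surjective linear images of log-concave densities are log-concave (Prékopa, 1973). We use four further known facts.

- **(F1)** If $Y$ is log-concave with mean $0$ and covariance $I$, then $\|\mathbb E[\langle w,Y\rangle YY^\top]\|_{\mathrm F}^2\le8$ for every unit vector $w$ (Letwin, 2026, building on Chen and Klartag, 2026; see also Bizeul, 2026, Corollary A.4).
- **(F2)** There is a universal $L\ge1$ such that every log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is bounded by $L^d(\det\Sigma)^{-1/2}$. This is the functional form of the slicing theorem (Klartag and Lehec, 2025).
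- **(F3)** A real log-concave variable $T$ satisfies $\mathbb E\exp(c|T|/\sqrt{\mathbb ET^2})\le2$ (Borell, 1974).
- **(F4)** A nonnegative log-concave variable $T$ satisfies $\operatorname{Var}T\le(\mathbb ET)^2$ (Karlin et al., 1961).

### B.1 Exact Specialization

**Proof of Theorem 1 and Proposition 1.**

**Step 1. Convert a margin into an angle.** Change coordinates so that $\Phi_m=I$. Since $\Sigma_m=I-\mu_m\mu_m^\top\succ0$, we have $\|\mu_m\|<1$. Define the unit vectors
$$u_m:=\big(\mu_m,\sqrt{1-\|\mu_m\|^2}\big)\in\mathbb R^{r+1}.$$
For a unit $w\in\mathbb R^r$, let $\varphi_m\in(0,\pi)$ be the angle between $u_m$ and $(w,0)$. Then $\langle w,Z_m\rangle$ has mean $\cos\varphi_m$ and standard deviation $\sin\varphi_m$.

Suppose that, for some $b\in\mathbb R$ and $\lambda>0$,
$$\cos\varphi_m-b\ge\lambda\sin\varphi_m,\qquad b-\cos\varphi_j\ge\lambda\sin\varphi_j. \tag{1}$$
Adding these inequalities and using the sum-to-product formulas gives $\tan\frac{\varphi_j-\varphi_m}2\ge\lambda$. The angle between $u_m$ and $u_j$ is at least $\varphi_j-\varphi_m$. Hence
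$$\langle u_m,u_j\rangle\le\frac{1-\lambda^2}{1+\lambda^2}. \tag{2}$$

**Step 2. Bound the error-free capacity.** Accuracy $1$ forces $p_m=1$ almost everywhere on the interior of the support of $Z_m$. These open convex sets are therefore disjoint. For $m\ne j$, a separating hyperplane gives $\langle w,Z_m\rangle\ge b\ge\langle w,Z_j\rangle$ almost surely.

By (F4), condition (1) holds with $\lambda=1$. Thus $\langle u_m,u_j\rangle\le0$, and so $\langle\mu_m,\mu_j\rangle<0$. At most $r+1$ vectors in $\mathbb R^r$ have pairwise negative inner products.

**Step 3. Attain the bound.** Let $v_0,\dots,v_r$ be unit vectors with pairwise inner products $-1/r$. They satisfy $\sum_jv_j=0$ and $\sum_jv_jv_j^\top=\frac{r+1}rI$. Put $Z_m:=\sum_{j\ne m}\xi_jv_j$. Then
$$\mu_m=-v_m,\qquad\Sigma_m=\sum_{j\ne m}v_jv_j^\top,\qquad\Phi_m=\tfrac{r+1}rI .$$
In particular, $\Sigma_m\succeq\frac1rI=\Phi_m/(r+1)$. For $j\ne m$ we have $\langle v_j-v_m,Z_m\rangle=(1+1/r)\xi_j>0$. The rule $\arg\max_j\langle-v_j,z\rangle$ therefore makes no errors.

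**Step 4. Treat Gaussian tasks.** Assume $a>1/2$, since otherwise Proposition 1 is immediate. The cells of a hard log-concave router are disjoint and convex, so any two are weakly separated by a hyperplane. Thus every pair satisfies (1) with $\lambda$ equal to the standard normal $a$-quantile.

Since $\|\sum_mu_m\|^2\ge0$, some pair has $\langle u_m,u_j\rangle\ge-1/(M-1)$. Inequality (2) then gives $\lambda^2\le M/(M-2)$. ∎

### B.2 A Common Gaussian Reference

**Lemma 1 (Gaussian Comparison).** Let $Z$ have a log-concave density on $\mathbb R^r$ with mean $0$ and covariance at least $I$. For every convex $V:\mathbb R^r\to(-\infty,\infty]$ and every integer $q\ge1$,
$$-\log\mathbb E\,e^{-V(G/\sqrt{30q})}\le\mathbb EV(Z)+2re^{-q}.$$

**Proof.**

**Step 1. Reduce to a regular case.** We may assume $\mathbb EV(Z)<\infty$. Outside a Lebesgue-null set, $V$ is the increasing limit of functions $V_n\le V$, each a maximum of finitely many affine functions. By dominated convergence on the left side, it suffices to treat Lipschitz $V$.

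Next, condition $Z$ on a large ball and restore its mean and covariance by an affine map. These maps can be chosen to tend to the identity as the ball grows, and then $\mathbb EV(Z)$ converges. We may therefore assume that the density $f$ of $Z$ has compact support.

**Step 2. Run stochastic localization.** Following Eldan (2013), let
$$f_t(z)\propto\exp\big(\langle b_t,z\rangle-\tfrac12z^\top B_tz\big)f(z)$$
be a probability density with mean $X_t$ and covariance $A_t$, where $b_0=0$, $B_0=0$ and
$$db_t=A_t^{-1/2}dW_t+A_t^{-1}X_t\,dt,\qquad dB_t=A_t^{-1}dt .$$
Here $W_t$ is a standard Brownian motion. The coefficients are smooth in $(b_t,B_t)$, and they stay bounded while $A_t^{-1}$ does. Each $f_t$ is log-concave.

Itô's formula gives $df_t(z)=f_t(z)\langle z-X_t,A_t^{-1/2}dW_t\rangle$. Consequently,
$$dX_t=A_t^{1/2}dW_t,\qquad dA_t=\sum_iA_t^{1/2}T_iA_t^{1/2}\,dW_{t,i}-A_t\,dt .$$
Here $T_i:=\mathbb E_{z\sim f_t}[Y_iYY^\top]$ with $Y=A_t^{-1/2}(z-X_t)$. By (F1) and the symmetry of third moments, $\sum_iT_i^2\preceq8I$.

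**Step 3. Control the small eigenvalues.** Let $F(A):=\operatorname{tr}A^{-q}$. For symmetric $T$, its second derivative in the direction $A^{1/2}TA^{1/2}$ equals
$$q\sum_{j=0}^q\operatorname{tr}\big(A^{-j}TA^{-(q-j)}T\big)\le q(q+1)\operatorname{tr}(A^{-q}T^2).$$
The inequality is the weighted arithmetic-geometric mean inequality in an eigenbasis of $A$. The drift of $F(A_t)$ is therefore at most $[q+4q(q+1)]F(A_t)\le9q^2F(A_t)$.

Thus $e^{-9q^2t}F(A_t)$ is a nonnegative local supermartingale starting at a value at most $r$. The probability that $F(A_\cdot)$ reaches a level $N$ by time $t$ is at most $re^{9q^2t}/N$. Hence the process exists for all time, and
$$\mathbb E\operatorname{tr}A_t^{-q}\le re^{9q^2t}. \tag{3}$$

**Step 4. Compare with the heat flow.** Define
$$v(\sigma,x):=-\log\mathbb E\,e^{-V(x+\sqrt\sigma G)},\qquad\text{so that}\qquad\partial_\sigma v=\tfrac12\Delta v-\tfrac12\|\nabla v\|^2 .$$
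By Prékopa's theorem, $v$ is convex in $x$. The function $\|x\|^2/(2\sigma)-v$ is a log-Laplace transform and is also convex. Hence $0\preceq\nabla^2v\preceq I/\sigma$.

Set $\sigma_t:=e^{-10qt}/(30q)$ and $\tau_t:=-\dot\sigma_t=e^{-10qt}/3$. The drift of $v(\sigma_t,X_t)$ is
$$\tfrac12\operatorname{tr}\big[(A_t-\tau_tI)\nabla^2v\big]+\tfrac{\tau_t}2\|\nabla v\|^2\;\ge\;-5q\operatorname{tr}(I-A_t/\tau_t)_+\;\ge\;-\tfrac5e\,\tau_t^q\operatorname{tr}A_t^{-q}.$$
The last step uses $x^q(1-x)\le1/(eq)$ for $x>0$. The martingale part has a bounded integrand, since $V$ is Lipschitz and $f$ has compact support. By (3),
$$v(\sigma_0,0)\le\mathbb Ev(\sigma_t,X_t)+\tfrac5e\,3^{-q}r\int_0^\infty e^{-q^2u}\,du\le\mathbb Ev(\sigma_t,X_t)+2re^{-q}.$$

**Step 5. Pass to the limit.** Jensen's inequality gives $v(\sigma_t,X_t)\le V(X_t)+\operatorname{Lip}(V)\sqrt{r\sigma_t}$ and $V(X_t)\le\int Vf_t$. The last integral is a bounded martingale with mean $\mathbb EV(Z)$. Letting $t\to\infty$ proves the lemma. ∎

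The next lemma compares every task with the same centered Gaussian.

**Lemma 2 (Common Reference).** Let $Z$ have a log-concave density with mean $\mu$ and covariance eigenvalues $\lambda_1,\dots,\lambda_r$. Let $g:\mathbb R^r\to[0,1]$ be log-concave. For $c_0>0$, an integer $q\ge1$ and $\sigma:=c_0/(30q)$,
$$\mathbb E\log g(Z)\le\log\mathbb E\,g(\sqrt\sigma G)+\frac{\|\mu\|^2}{2\sigma}+2re^{-q}+\frac12\sum_{i:\lambda_i<c_0}\log\frac{c_0}{\lambda_i}.$$

**Proof.** The function $U(y):=-\log g(\mu+y)+\langle\mu,y\rangle/\sigma$ is convex. Translating the Gaussian density gives
$$\mathbb E\,g(\sqrt\sigma G)=e^{-\|\mu\|^2/(2\sigma)}\,\mathbb E\,e^{-U(\sqrt\sigma G)}.$$
Let $S$ be the covariance of $Z$ with each eigenvalue replaced by $\min(\lambda_i,c_0)$. Since $S\preceq c_0I$, a pointwise comparison of Gaussian densities gives
$$\mathbb E\,e^{-U(\sqrt\sigma G)}\ge\det(S/c_0)^{1/2}\;\mathbb E\,e^{-U(S^{1/2}G/\sqrt{30q})}.$$
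Apply Lemma 1 to $S^{-1/2}(Z-\mu)$ and $V(y)=U(S^{1/2}y)$. The result follows because $\mathbb EU(Z-\mu)=-\mathbb E\log g(Z)$. ∎

### B.3 Routing Capacity

**Proof of Theorem 2(i).** Change coordinates so that $\Phi_0=I$. Set
$$c_0:=\frac1{2\pi eL^2},\qquad q:=\lceil\log(e+r/k)\rceil,\qquad\sigma:=\frac{c_0}{30q},\qquad\pi_m:=\mathbb E\,p_m(\sqrt\sigma G).$$
Then $\sum_m\pi_m=1$. Fix a task with $\mathbb E\,p_m(Z_m)\ge a$, and let $f_m$ be its density.

**Step 1. Condition on correct routing.** Let $Z'$ have density proportional to $p_mf_m$. This density is log-concave and is at most $f_m/a$. Also $\mathbb E[1/p_m(Z')]\le1/a$, so Jensen's inequality gives $\mathbb E\log p_m(Z')\ge\log a$.

**Step 2. Bound the conditional mean.** For a unit vector $w$ we have $\mathbb E\langle w,Z_m\rangle^2\le\kappa$. By (F3), $\mathbb E\exp(c\langle w,Z'\rangle/\sqrt\kappa)\le2/a$. Jensen's inequality then gives $\|\mathbb EZ'\|^2\le Ck$.

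**Step 3. Bound the loss of covariance.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\operatorname{Cov}Z'$ below $c_0$, and let $E$ be the span of their eigenvectors. Suppose $d\ge1$.

We have $\Sigma_m\succeq I-\mu_m\mu_m^\top$ and $\Sigma_m\succeq\delta I$. The compression of $\Sigma_m$ to $E$ thus has at most one eigenvalue below $1$, and its determinant is at least $\delta$. By (F2), the projection of $Z'$ onto $E$ has density at most $L^d/(a\sqrt\delta)$.

The entropy of this projection is therefore at least $\log(a\sqrt\delta)-d\log L$. It is at most the Gaussian entropy $\frac12\sum_{i\le d}\log(2\pi e\lambda_i)$. Hence
$$\frac12\sum_{i\le d}\log\frac{c_0}{\lambda_i}\le\log\frac1{a\sqrt\delta},$$
which also holds when $d=0$.

**Step 4. Count the tasks.** Apply Lemma 2 to $Z'$ and $g=p_m$. Using Steps 1–3 and $re^{-q}\le k$,
$$\log\frac1{\pi_m}\le Cqk+2k+2\log\frac1a+\frac12\log\frac1\delta\le C'\psi_r(k)+\frac12\log\frac1\delta. \tag{4}$$
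If the router has accuracy $a$, this holds for every task, and some task has $\pi_m\le1/M$. ∎

**Proof of Theorem 2(ii).** If $k<135$, use the $r+1$ tasks of Theorem 1. In this case $\psi_r(k)\le135\log(e+r)\le270\log(r+1)$. Otherwise let $n:=\lfloor k/135\rfloor$.

**Step 1. Construct the tasks.** Index the tasks by the subsets $S\subseteq[r]$ of size $n$, and put $u_S:=\mathbf 1_S/\sqrt n$. Let $U$ be uniform on $[-\sqrt3,\sqrt3]^r$ and independent of $T:=\sqrt{\kappa/5}\,(1+\xi)$. Define
$$Z_S:=(I-u_Su_S^\top)U+Tu_S .$$
This vector has a log-concave density. Since $\mathbb ET^2=\kappa$ and $\operatorname{Var}T=\kappa/5$, we obtain $\Phi_S=I+(\kappa-1)u_Su_S^\top$ and $\Sigma_S\succeq\Phi_S/5$.

**Step 2. Route them.** The rule $\arg\max_{S'}\langle\mathbf 1_{S'},z\rangle$ selects the $n$ largest coordinates. The coordinates of $Z_S$ outside $S$ are at most $\sqrt3$. Those inside $S$ are at least $T/\sqrt n-2\sqrt3$. Routing is therefore correct whenever $T>\sqrt{27n}$. Since $27n\le k/5$, this event has probability at least $\Pr\{1+\xi>\log(e/a)\}=a$.

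**Step 3. Count them.** Since $k/270\le n\le k/135$ and $k\le r$,
$$\log\binom rn\ge n\log\frac rn\ge\frac k{270}\log\frac{135r}k\ge\frac{\psi_r(k)}{270}. \qquad∎$$

**Proof of Corollary 1.**

**Step 1. Relate risk to average accuracy.** Let $t:=\operatorname{tr}(\Gamma\Phi_1)$ and $\bar a:=\frac1M\sum_m\mathbb E\,p_m(Z_m)$. The condition on the experts gives
$$\mathcal E(p)=\frac1M\sum_m\mathbb E\big[\|p(Z_m)-e_m\|^2\,Z_m^\top\Gamma Z_m\big],\qquad\mathcal G=(1-1/M)\,t .$$
By (F3) and Minkowski's inequality in an eigenbasis of $\Gamma$, we have $\mathbb E(Z_m^\top\Gamma Z_m)^2\le Ct^2$. Since $\|p-e_m\|^2\ge1-2p_m$, Cauchy–Schwarz yields $\mathcal E(p)\ge t(1-C\sqrt{\bar a})$.

**Step 2. Bound the average accuracy.** By (4), for each $a\in(0,1]$ at most $\exp[C_1\log^2(e/a)\log(er)]$ tasks have $\mathbb E\,p_m(Z_m)\ge a$, where $C_1\ge1$ is universal. Put
$$y:=\sqrt{\frac{\log M}{2C_1\log(er)}}.$$
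If $y\ge1$, taking $a=e^{1-y}$ gives $\bar a\le e^{1-y}+M^{-1/2}\le4e^{-y}$. The bound $\bar a\le4e^{-y}$ is trivial for $y<1$. The corollary follows from Step 1, since $\mathcal E(p)\ge0$ and $\mathcal G\le t$. ∎

**Proof of Proposition 3.** Keep each expert independently with probability $1/(2K)$. Condition on keeping $m$. On an input for which $m$ ranks in the top $K$, all higher-ranked experts are discarded with probability at least $1/2$.

Among task-$m$ inputs of this kind, the fraction on which $m$ becomes the top kept expert thus has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$.

Hence some choice keeps at least $M/(6K)$ experts whose tasks are routed correctly with probability at least $a/4$. Discarding all other experts only enlarges their cells. Apply Theorem 2(i) to these tasks, using $\log^2(4e/a)\le6\log^2(e/a)$. ∎

### B.4 Routing Information

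**Proof of Theorem 3.**

**Step 1. Upper bound.** Make an affine change of coordinates so that $\Sigma_0=I$ and $\bar\mu=0$. Apply Lemma 2 with $c_0=1$ to each pair $(Z_m,p_m)$. The eigenvalue term vanishes. With $\pi_m:=\mathbb E\,p_m(G/\sqrt{30q})$, averaging gives
$$\mathcal I(p)\le-\mathrm{KL}(\alpha\,\|\,\pi)+15qs+2re^{-q}\le15qs+2re^{-q}.$$
If $s=0$, let $q\to\infty$. Otherwise take $q=\lceil\log(e+r/s)\rceil$. The right side is then at most $30\psi_r(s)+2s\le32\psi_r(s)$.

**Step 2. Lower bound.** Index the tasks by $\epsilon\in\{\pm1\}^r$, and let $Z_\epsilon:=(\epsilon_i\xi_i)_{i\le r}$. This vector has mean $\epsilon$ and covariance $I$. The rule $\arg\max_\epsilon\langle\epsilon,z\rangle$ makes no errors.

Choose $t\le1/2$ with $4t(1-t)=s/r$. Let $\alpha$ make the signs independent, each equal to $+1$ with probability $t$. The Fisher separation is $s$. Since $t\ge s/(4r)$ and binary entropy increases on $[0,1/2]$,
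$$\mathcal I(p)=H(\alpha)\ge\frac s4\log\frac{4r}s\ge\frac{\psi_r(s)}4. \qquad∎$$

**Proof of Corollary 2.**

**Step 1. Bound the second moments.** Let $\tilde\Phi_m$ be the second moment of $(1,z)$ under task $m$. Put $P:=\tilde\Phi_m+\tilde\Phi_j$ and $D:=\tilde\Phi_m-\tilde\Phi_j$. The normal equations give
$$\theta_{mj}^*-\tfrac12(\theta_m^*+\theta_j^*)=\tfrac12(\theta_m^*-\theta_j^*)DP^{-1}.$$
The hypothesis is thus equivalent to $\|P^{-1/2}DP^{-1/2}\|_2\le\eta$. It follows that $\tilde\Phi_m\preceq R\tilde\Phi_j$, where $R:=(1+\eta)/(1-\eta)$. Minimizing both quadratic forms over the intercept gives $\Sigma_m\preceq R\Sigma_j$.

**Step 2. Bound the means.** We have $(u^\top Dv)^2\le\eta^2(u^\top Pu)(v^\top Pv)$ for all $u,v$. Let $u$ represent the constant function $1$, and let $v$ represent $z\mapsto\langle w,z-(\mu_m+\mu_j)/2\rangle$. This yields
$$(1-\eta^2)\langle w,\mu_m-\mu_j\rangle^2\le2\eta^2\,w^\top(\Sigma_m+\Sigma_j)w .$$
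Take $j=1$ and $\Sigma_0:=\Sigma_1/R$. Then $\Sigma_0\preceq\Sigma_m$ and $\Sigma_m+\Sigma_1\preceq R(1+R)\Sigma_0$. Since $\bar\mu$ minimizes the weighted sum of squares,
$$s\le\max_m(\mu_m-\mu_1)^\top\Sigma_0^{-1}(\mu_m-\mu_1)\le\frac{4\eta^2}{(1-\eta)^3}\le32\eta^2 .$$
Theorem 3 completes the proof. ∎

### B.5 Other Features and Other Routers

**Proof of Proposition 2.**

*(i)* For a centered Gaussian $Z$ with covariance at least $I$, Jensen's inequality gives $-\log\mathbb E\,e^{-V(G)}\le\mathbb EV(G)\le\mathbb EV(Z)$. Use this in place of Lemma 1. Lemma 2 then holds with $\sigma=c_0=1$ and without the term $2re^{-q}$. Averaging over tasks gives $\mathcal I(p)\le s/2$.

*(ii)* Let $J$ be uniform on $[r]$ and independent of $\xi$. For $\epsilon\in\{\pm1\}^r$ and $t>0$, put $Z_\epsilon:=\operatorname{diag}(\epsilon)(\xi e_J+t\mathbf 1)$. The rule $\arg\max_\epsilon\langle\epsilon,z\rangle$ makes no errors. As $t\to0$, we have $\Phi_\epsilon\to\frac2rI$ and $\|\mu_\epsilon\|^2\to\frac1r$. Assumption 2 therefore holds with the stated parameters for small $t$.

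*(iii)* By the Gilbert–Varshamov bound, there are $\lfloor e^{r/50}\rfloor$ sign vectors at pairwise Hamming distance at least $r/4$. For each of them put $Z_\epsilon:=(\epsilon_i(\xi_i-1))_{i\le r}$, which has mean $0$ and covariance $I$. Route $z$ to the first task whose support contains it.

A sample of task $\epsilon$ lies in the support of task $\epsilon'$ only if $\xi_i\le2$ at every coordinate where the two signs differ. The error probability is therefore at most
$$e^{r/50}(1-e^{-2})^{r/4}\le e^{-r/100}. \qquad∎$$
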